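# Nonsmooth Convex Compositional Learning: Optimal Excess Risk and Its Quadratic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published dimension-independent excess risk bounds of optimal order for stochastic compositional optimization require either a smooth outer function or layerwise convexity and monotonicity. We assume only that the two levels are Lipschitz, that the inner function has finite variance, and that the empirical composite objectives are convex. With $n$ outer and $m$ inner examples, we show that bagging any empirical risk minimizer attains the minimax rate $O(1/\sqrt n+1/\sqrt m)$ in every dimension. The proof applies a compositional stability bound at all resampling scales. We then determine the computational cost of this rate. For $N=\min(n,m)$ and any fixed $\alpha>0$, a first-order method attains it with $O(N^{2+\alpha})$ evaluations of the inner function, and $O(N^2)$ evaluations suffice at the price of a factor $(\log\log N)^{3/2}$ in the risk. Conversely, every first-order method needs $\Omega(N^2)$ inner evaluations, even with unlimited data. Nonsmooth composition therefore preserves the sample complexity of ordinary convex learning and squares its oracle complexity.

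## 1 Introduction

*Stochastic compositional optimization* (SCO) is the problem

$$
\min_{x\in\mathcal X}\Big\{F(x)=\mathbb E_\nu\big[f_\nu\big(\mathbb E_\omega[g_\omega(x)]\big)\big]\Big\},\tag{1}
$$

where $\mathcal X\subset\mathbb R^p$ is convex, $g_\omega:\mathcal X\to\mathbb R^d$ and $f_\nu:\mathbb R^d\to\mathbb R$. Policy evaluation, risk-averse learning and AUC maximization all lead to objectives of this form. The learner sees $n$ draws of $\nu$ and $m$ draws of $\omega$.

Without the inner expectation, convexity and Lipschitz continuity suffice for an excess risk of order $n^{-1/2}$, in any dimension and in linear time (Nemirovski and Yudin, 1983). Yang, Wei, Yang and Ying (2023) began the corresponding theory for (1). They proved that the algorithms SCGD and SCSC attain $O(n^{-1/2}+m^{-1/2})$ after $\max(n,m)^{3.5}$ and $\max(n,m)^{2.5}$ iterations, respectively. Their analysis assumes that the empirical composite objectives are convex, and that both these objectives and the outer functions are smooth. Their closing questions include the nonsmooth case and the possibility of linear time.

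We keep their convexity assumption and drop all smoothness. As an example, let $\varphi_\omega(x)$ be a residual vector that is affine in $x$, and take

$$
g_\omega=(\varphi_\omega\varphi_\omega^\top,\ \varphi_\omega),\qquad f(Y,y)=\lambda_{\max}(Y-yy^\top).
$$

The objective is the largest directional variance of the residual, which is convex for every sample. The outer function is neither smooth nor convex.

The difficulty is that a nonsmooth outer function can turn a small error in the inner mean into an error of constant size in the gradient. We show that this does not change the optimal statistical rate, but it does change the time needed to reach it.

**Our Contributions.**

- We prove that averaging repairs overfitting in convex compositional problems. For any learning rule, the true risk of its mean output is at most its expected empirical risk plus $O(n^{-1/2}+m^{-1/2})$ (Theorem 2). Hence bagged empirical risk minimization (ERM) is minimax optimal in the convex and strongly convex settings, with no dependence on $p$ or $d$ (Theorems 3 and 5).
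- We give a first-order algorithm that attains the optimal convex rate with $O(N^{2+\alpha})$ inner evaluations, for any fixed $\alpha>0$ and $N=\min(n,m)$. With $O(N^2)$ evaluations it loses only a factor $(\log\log N)^{3/2}$ (Theorem 4).
- We show that the exponent 2 is optimal (Theorem 6). Without smoothness, no first-order algorithm attains the optimal rate in linear time. We also show that regularized ERM, the usual stable learner for nonsmooth convex losses, cannot do better than $m^{-1/3}$ (Proposition 2).

### 1.1 Related Work

**Stochastic Compositional Optimization.** SCGD is due to Wang, Fang and Liu (2017), and SCSC to Chen, Sun and Yin (2021). Under smoothness, multilevel Monte Carlo and variance reduction reach accuracy $\varepsilon$ with about $\varepsilon^{-2}$ evaluations (Hu, Chen and He, 2021; Jiang et al., 2022). Zhang and Lan (2020) obtain $O(\varepsilon^{-2})$ for nonsmooth problems when each level is convex and the outer level is monotone, or the inner level is affine. See also Wang and Yang (2023).

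For our class, uniform convergence gives a rate of order $\sqrt{p/N}$ up to logarithms (Hu, Chen and He, 2020). The best published dimension-independent guarantee that we know is the minibatch bound of Hu, Zhang, Chen and He (2020), which uses $O(\varepsilon^{-4})$ inner examples. We reduce this to $O(\varepsilon^{-2})$. Their lower bound concerns an abstract biased gradient oracle. Ours allows the learner to query the two levels separately and to reuse examples.

**Algorithmic Stability and Generalization.** Stability analysis was developed by Bousquet and Elisseeff (2002), Shalev-Shwartz et al. (2010) and Hardt, Recht and Singer (2016). Yang et al. (2023) extended it to (1), using a second-moment argument of Bousquet, Klochkov and Zhivotovskiy (2020) and Lei (2023). Pan et al. (2024) treated momentum methods with several smooth levels. Our Theorem 1 is a partial-resampling version of the generalization theorem of Yang et al., proved by the same second-moment argument.

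Bagging is due to Breiman (1996). Soloff, Barber and Willett (2024a,b) showed that it stabilizes any bounded algorithm, and our Proposition 1 is a form of their result. The new step is that bagging also preserves the empirical compositional risk. Our algorithm combines this fact with recursive regularization (Allen-Zhu, 2018; Feldman, Koren and Talwar, 2020).

**Organization of the Paper.** Section 2 gives the assumptions, the stability bound and the algorithms. Section 3 states the main results, and Section 4 concludes. The proofs are in the appendices.

## 2 Problem Setting

**Target of Generalization Analysis.** The data $S=(\nu_1,\dots,\nu_n,\omega_1,\dots,\omega_m)$ consist of independent draws of $\nu$ and $\omega$, with $n,m\ge2$. Write

$$
g=\mathbb E_\omega g_\omega,\qquad g_S=\frac1m\sum_{j=1}^m g_{\omega_j},\qquad f_S=\frac1n\sum_{i=1}^n f_{\nu_i},\qquad F_S=f_S\circ g_S .
$$

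The set $\mathcal X$ is compact and convex, with Euclidean diameter $D$. We bound the expected excess risk $\mathbb E F(\hat x)-F(x_*)$, where $x_*$ minimizes $F$. All maps are assumed measurable, and $f_\nu(0)$ is assumed integrable.

**Assumption 1.** Each $f_\nu$ is $L_f$-Lipschitz and each $g_\omega$ is $L_g$-Lipschitz. The quantity $\sigma(x)=(\mathbb E\|g_\omega(x)-g(x)\|^2)^{1/2}$ is at most $\sigma<\infty$ on $\mathcal X$.

**Assumption 2.** For every finite sample $S$, repetitions allowed, $F_S$ is convex on $\mathcal X$.

Assumption 2 holds whenever all the functions $f_\nu\circ g_S$ are convex, which is the convexity condition of Yang et al. (2023). Throughout, $G=L_fL_g$. For $u\in\mathcal X$ and $r\ge0$, put

$$
\theta(u,r)=Gr\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)+\frac{L_f\,\sigma(u)}{\sqrt m}.\tag{2}
$$

**Stability for SCO.** Let $S'=(\nu_1',\dots,\omega_m')$ be an independent copy of $S$. The sample $S^{i,\nu}$ has $\nu_i'$ in place of $\nu_i$, and $S^{j,\omega}$ has $\omega_j'$ in place of $\omega_j$. We use an averaged, mean-square form of compositional stability, in the manner of Lei and Ying (2020).

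**Definition 1.** The stability parameters $\epsilon_\nu,\epsilon_\omega\ge0$ of a map $A$ from samples to $\mathcal X$ are given by

$$
\epsilon_\nu^2=\frac1n\sum_{i=1}^n\mathbb E\|A(S)-A(S^{i,\nu})\|^2,\qquad
\epsilon_\omega^2=\frac1m\sum_{j=1}^m\mathbb E\|A(S)-A(S^{j,\omega})\|^2 .
$$

For $\rho\in[0,1]$, let $S_\rho$ be obtained by replacing each entry of $S$ with the corresponding entry of $S'$, independently with probability $\rho$.

**Theorem 1.** *Let Assumption 1 hold. Suppose that $\mathbb E\|A(S)-u\|^2\le r^2$ for some $u\in\mathcal X$, and put $B=L_f\sigma(u)+Gr$. Then*

$$
\mathbb E\big[F_{S_\rho}(A(S))-F_S(A(S))\big]\le\rho\,G(\epsilon_\nu+2\epsilon_\omega)+2B\sqrt{\rho/m},\tag{3}
$$

$$
\mathbb E\big[F(A(S))-F_S(A(S))\big]\le G(\epsilon_\nu+2\epsilon_\omega)+3B/\sqrt m.\tag{4}
$$

The proof is in Appendix B.

*Remark 1.* Inequality (4) is essentially the generalization theorem of Yang et al. (2023). We need the dependence on $\rho$ in (3). Replacing a fraction $\rho$ of the data costs only $\rho$ times the stability, so the bound is useful even for very unstable rules.

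**Optimization Algorithms.** A *bootstrap sample* $Z$ of $S$ consists of $n$ uniform draws from $(\nu_i)$ and $m$ uniform draws from $(\omega_j)$, all independent. The *bagged version* of a possibly randomized algorithm $A$ is

$$
\bar A(S)=\mathbb E[A(Z)\mid S].
$$

The statistical results need nothing more. To count evaluations, we use the first-order oracle of SCGD.

**Assumption 3.** An *inner call* returns $g_\omega(x)$ and a matrix $\nabla g_\omega(x)\in\mathbb R^{p\times d}$ of operator norm at most $L_g$. An *outer call* returns $f_\nu(y)$ and a vector $\nabla f_\nu(y)$ of norm at most $L_f$. For every finite sample $Z$, the product $\nabla g_Z(x)\nabla f_Z(g_Z(x))$ of the averaged outputs is a subgradient of $F_Z$ at $x$.

Given Assumptions 1 and 2, this holds for all differentiable functions, however fast their gradients vary.

> **Algorithm 1** (Bagged compositional descent with $J$ phases)
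>
> 1. Set $N=\min(n,m)$, $b=\lfloor N/J\rfloor$ and $W=\lceil b^{1/(2^J-1)}\rceil$. Form disjoint blocks $S_1,\dots,S_J$ of the data, each with $b$ outer and $b$ inner examples. Choose $c_1\in\mathcal X$ and set $M_1=1$.
> 2. For $\ell=1,\dots,J$:
>    - Set $\lambda_\ell=M_\ell G/(D\sqrt b)$, $T_\ell=\lceil b/M_\ell\rceil$ and $R_\ell=\min(WM_\ell,T_\ell)$.
>    - Run $\mathrm{Solve}(Z,c_\ell,\lambda_\ell,T_\ell)$ independently on $R_\ell$ bootstrap samples $Z$ of $S_\ell$.
>    - Let $c_{\ell+1}$ be the mean of the outputs, and set $M_{\ell+1}=R_\ell M_\ell$.
> 3. Output $c_{J+1}$.
>
> **Solve**$(Z,c,\lambda,T)$. For $t=1,\dots,T$, draw an outer example $\hat\nu_t$ uniformly from $Z$ and compute
> $$x_t=\Pi_{\mathcal X}\Big(c-\frac{2}{\lambda t(t+1)}\sum_{s<t}s\,v_s\Big),\qquad v_t=\nabla g_Z(x_t)\nabla f_{\hat\nu_t}(g_Z(x_t)).$$
> Return $\frac{2}{T(T+1)}\sum_{t\le T}t\,x_t$.

Here $\Pi_{\mathcal X}$ is the Euclidean projection. Solve is weighted dual averaging (Xiao, 2010) for $F_Z+\frac\lambda2\|\cdot-c\|^2$. Each of its steps makes $b$ inner calls and one outer call.

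## 3 Stability and Generalization

Table 1 compares the guarantees in the convex setting.

**Table 1.** Excess risk and inner calls for $n=m=N$. Constants are omitted.

| Method | Further structure | Excess risk | Inner calls |
|---|---|---|---|
| SCGD, SCSC (Yang et al., 2023) | smoothness | $N^{-1/2}$ | $N^{3.5}$, $N^{2.5}$ |
| Zhang and Lan (2020) | convex, monotone levels | $N^{-1/2}$ | $N$ |
| Hu, Zhang, Chen and He (2020) | none | $N^{-1/4}$ | $N$ |
| Regularized ERM (Proposition 2) | none | $\Omega(N^{-1/3})$ | any number |
| Algorithm 1, fixed $J$ | none | $N^{-1/2}$ | $N^{2+1/(2^J-1)}$ |
| Algorithm 1, $J\asymp\log\log N$ | none | $N^{-1/2}(\log\log N)^{3/2}$ | $N^2$ |
| Any first-order method (Theorem 6) | none | to reach $O(N^{-1/2})$ | $\Omega(N^2)$ |

### 3.1 Convex Setting

**Stability Results.** Bagging supplies stability at the scale that (4) requires.

**Proposition 1** (Stability). *Let $Z$ be a bootstrap sample of $S$. If $\mathbb E\|A(Z)-u\|^2\le r^2$, then $\bar A$ has $\epsilon_\nu\le3r/\sqrt n$ and $\epsilon_\omega\le3r/\sqrt m$.*

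A short proof is given in Appendix C.1.

**Generalization Results.** It remains to bound the optimization error of $\bar A(S)$. Each point $A(Z)$ may overfit $Z$ and have a large value of $F_S$, so Jensen's inequality alone does not suffice. The next theorem is the main step.

**Theorem 2** (Optimization). *Let Assumptions 1 and 2 hold. For every map $A$ from samples to $\mathcal X$ and every $u\in\mathcal X$ with $\mathbb E\|A(S)-u\|^2\le r^2$,*

$$
F\big(\mathbb E[A(S)]\big)\le\mathbb E\big[F_S(A(S))\big]+15\,\theta(u,r).\tag{5}
$$

The proof is in Appendix C.2. When the empirical distribution is taken as the population, the left side of (5) becomes $F_S(\bar A(S))$.

*Remark 2.* Without composition, (5) follows by linearizing $F_S$ at $\mathbb E A(S)$, because the empirical subgradient at a fixed point concentrates. Here it need not. For $F_S(x)=|x-\frac1m\sum_j\omega_j|$ with Gaussian data, the derivative at $\mathbb E\omega$ is a fair random sign for every $m$.

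We average gradually instead. Once $A$ has been averaged over resamplings of a fraction $t$ of the data, its inner stability is of order $(tm)^{-1/2}$. By (3), averaging over another fraction $t$ raises the empirical risk by order $t\,(tm)^{-1/2}=\sqrt{t/m}$, plus a similar outer term. These costs form a geometric series over dyadic $t$.

**Theorem 3** (Excess Risk Bound, Convex). *Let Assumptions 1 and 2 hold, and let $Z$ be a bootstrap sample of $S$. For every algorithm $A$ and every $u\in\mathcal X$, with $r^2=\mathbb E\|A(Z)-u\|^2$,*

$$
\mathbb E F(\bar A(S))-F(u)\le\mathbb E\big[F_Z(A(Z))-F_Z(u)\big]+26\,\theta(u,r).\tag{6}
$$

*In particular, if $A(Z)$ is any minimizer of $F_Z$, then*

$$
\mathbb E F(\bar A(S))-F(x_*)\le26\Big(\frac{GD}{\sqrt n}+\frac{GD+L_f\sigma(x_*)}{\sqrt m}\Big).
$$

*Remark 3.* This rate is minimax optimal. Taking $g_\omega(x)=L_gx$ gives ordinary convex learning from the $\nu_i$. Taking $d=1$ and $f_\nu(y)=L_fy$ gives ordinary convex learning from the $\omega_j$. The classical lower bounds $\Omega(GD/\sqrt n)$ and $\Omega(GD/\sqrt m)$ therefore apply (Nemirovski and Yudin, 1983; Agarwal et al., 2012). Taking $f_\nu(y)=L_f|y|$ and $g_\omega(x)=L_gx-\omega$ gives mean estimation, which forces $\Omega(L_f\sigma/\sqrt m)$ whenever $\sigma/\sqrt m\le L_gD$.

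A direct implementation averages $N$ bootstrap solutions, each computed in $N$ subgradient steps of $N$ inner calls. This is the case $J=1$ of Algorithm 1. Further phases bring the cost from $N^3$ toward $N^2$.

**Theorem 4** (Excess Risk and Cost of Algorithm 1). *Let Assumptions 1–3 hold and let $1\le J\le N/2$. Algorithm 1 makes at most $4N^{2+1/(2^J-1)}$ inner calls and $4N^{1+1/(2^J-1)}$ outer calls, and*

$$
\mathbb E F(c_{J+1})-F(x_*)\le80\,J^{3/2}\,\frac{GD+L_f\sigma}{\sqrt N}.
$$

*For $J=\lceil\log_2(1+\log_2N)\rceil$, it makes at most $8N^2$ inner calls.*

Theorems 3 and 4 are proved in Appendix C.3.

*Remark 4.* Averaging $R$ bootstrap solutions divides their variance by $R$, so the next phase can regularize $R$ times more strongly. Each solution in that phase is then $R$ times cheaper, which pays for a larger average. The regularization grows doubly exponentially, and about $\log\log N$ phases suffice.

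### 3.2 Strongly Convex Setting

The error in (6) is governed by $r$ rather than by the diameter, which gives a faster rate under strong convexity.

**Theorem 5** (Excess Risk Bound, Strongly Convex). *Let Assumption 1 hold, and let $F_Z$ be $\mu$-strongly convex for every finite sample $Z$. If $A(Z)$ is the minimizer of $F_Z$, then*

$$
\mathbb E F(\bar A(S))-F(x_*)\le\frac{676\,G^2}{\mu}\Big(\frac1n+\frac1m\Big)+\frac{26\,L_f\sigma(x_*)}{\sqrt m}.
$$

The proof is in Appendix D.

*Remark 5.* The first term has the classical optimal order. The last term persists under strong convexity, since adding a quadratic to the last example of Remark 3 leaves a mean estimation problem. Zhang and Lan (2020) identified this obstruction.

### 3.3 Lower Bounds

In the next theorem the learner may be randomized and may query any points. It may also choose $\omega$ in each inner call, so it has at least the power of unlimited, reusable data.

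**Theorem 6** (Oracle Lower Bound). *Let $K,Q\ge1$ be integers. Consider a learner that makes at most $Q$ calls in total, fewer than $K^2/4$ of them inner calls, and outputs $\hat x\in\mathcal X$. There is an instance satisfying Assumptions 1–3, with $L_f\le40$, $L_g\le3$, $\sigma\le2$ and $D=2$, on which*

$$
\mathbb E F(\hat x)-F(x_*)\ge\frac1{4\sqrt K}.
$$

*Its outer function is deterministic, both levels are infinitely differentiable, and its dimensions are polynomial in $K$ and $\log(Q+1)$.*

Accuracy $\varepsilon$ thus requires $\Omega(\varepsilon^{-4})$ inner calls, although $O(\varepsilon^{-2})$ examples suffice. The hard instance has no uniform bound on its second derivatives, so the theorem is consistent with the faster methods known under smoothness.

The last result shows that a single regularized problem cannot replace bagging.

**Proposition 2.** *For every $m\ge2$ and $\lambda>0$, there is an instance on the unit ball satisfying Assumptions 1 and 2, with $L_f,L_g,\sigma\le2$, on which the minimizer of $F_S+\frac\lambda2\|\cdot\|^2$ has expected excess risk at least $m^{-1/3}/4$.*

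Both lower bounds are proved in Appendix E.

## 4 Conclusion

For Lipschitz compositional problems with convex empirical objectives, the dimension-independent sample complexity is $\Theta(\varepsilon^{-2})$, and $\Omega(\varepsilon^{-4})$ inner evaluations are necessary. One algorithm meets both bounds up to powers of $\log\log(1/\varepsilon)$.

We do not know whether both can be met up to constant factors at the same time. Our bounds are in expectation. They do not address nonconvex objectives, or the number of iterations that SCGD and SCSC need on smooth problems.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
- Z. Allen-Zhu (2018). How to make the gradients small stochastically. *NeurIPS*.
- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *JMLR*.
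- O. Bousquet, Y. Klochkov and N. Zhivotovskiy (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- L. Breiman (1996). Bagging predictors. *Machine Learning*.
- T. Chen, Y. Sun and W. Yin (2021). Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*
- B. Efron and C. Stein (1981). The jackknife estimate of variance. *Ann. Statist.*
- V. Feldman, T. Koren and K. Talwar (2020). Private stochastic convex optimization: optimal rates in linear time. *STOC*.
- M. Hardt, B. Recht and Y. Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
- Y. Hu, X. Chen and N. He (2020). Sample complexity of sample average approximation for conditional stochastic optimization. *SIAM J. Optim.*
- Y. Hu, X. Chen and N. He (2021). On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*.
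- Y. Hu, S. Zhang, X. Chen and N. He (2020). Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*.
- W. Jiang, B. Wang, Y. Wang, L. Zhang and T. Yang (2022). Optimal algorithms for stochastic multi-level compositional optimization. *ICML*.
- Y. Lei (2023). Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*.
- Y. Lei and Y. Ying (2020). Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- X. Pan, X. Li, J. Liu, T. Sun, K. Sun, L. Chen and Z. Qu (2024). Stability and generalization for stochastic recursive momentum-based algorithms for (strongly-)convex one to $K$-level stochastic optimizations. arXiv:2407.05286.
- S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan (2010). Learnability, stability and uniform convergence. *JMLR*.
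- J. Soloff, R. F. Barber and R. Willett (2024a). Bagging provides assumption-free stability. *JMLR*.
- J. Soloff, R. F. Barber and R. Willett (2024b). Stability via resampling: statistical problems beyond the real line. Preprint.
- B. Wang and T. Yang (2023). A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277.
- M. Wang, E. X. Fang and H. Liu (2017). Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Math. Program.*
- B. Woodworth and N. Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- L. Xiao (2010). Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*.
- M. Yang, X. Wei, T. Yang and Y. Ying (2023). Stability and generalization of stochastic compositional gradient descent algorithms. arXiv:2307.03357.
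- Z. Zhang and G. Lan (2020). Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.

## Appendix A. Technical Lemmas

**Lemma 1.** *Under Assumption 1, for fixed $x,u\in\mathcal X$,*

$$
|\mathbb E F_S(x)-F(x)|\le\frac{L_f\sigma(x)}{\sqrt m}\le\frac{L_f\sigma(u)+G\|x-u\|}{\sqrt m}.
$$

*If Assumption 2 also holds, then $F$ is convex.*

*Proof.* The function $f=\mathbb E_\nu f_\nu$ is $L_f$-Lipschitz, and $\mathbb E F_S(x)=\mathbb E f(g_S(x))$ by independence. Since $\mathbb E\|g_S(x)-g(x)\|^2=\sigma(x)^2/m$, the first inequality follows. The second is the triangle inequality for standard deviations, applied to $g_\omega(x)=g_\omega(u)+(g_\omega(x)-g_\omega(u))$. Letting $m\to\infty$ shows that $F$ is a pointwise limit of the convex functions $\mathbb E F_S$. ∎

**Lemma 2.** *Suppose that $\mathbb E\|A(S)-u\|^2\le r^2$. For $t\ge0$, define $A_t(S)=\mathbb E[A(S_\rho)\mid S]$ with $\rho=1-e^{-t}$. Then:*

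1. *$A_t$ takes values in $\mathcal X$, $\mathbb E\|A_t(S)-u\|^2\le r^2$, and $A_t\to A$ in $L^2$ as $t\to0$.*
2. *$A_{2t}(S_\rho)=\mathbb E[A_t(S)\mid S_\rho]$.*
3. *For $t>0$, the map $A_t$ has $\epsilon_\nu\le r/\sqrt{tn}$ and $\epsilon_\omega\le r/\sqrt{tm}$.*

*Proof.* Write the orthogonal Hoeffding decomposition $A=\sum_U\hat A_U$ over subsets $U$ of the $n+m$ coordinates (Efron and Stein, 1981). The term $\hat A_U$ depends only on the coordinates in $U$ and has mean zero in each of them. Hence

$$
A_t=\sum_Ue^{-t|U|}\hat A_U .
$$

Part 1 follows from this formula, the convexity of $\mathcal X$ and Jensen's inequality. The formula also gives $A_{2t}(S)=\mathbb E[A_t(S_\rho)\mid S]$. Since the pair $(S,S_\rho)$ is exchangeable, part 2 follows.

Resampling coordinate $k$ changes $A_t$ by a mean square of $2\sum_{U\ni k}e^{-2t|U|}\mathbb E\|\hat A_U\|^2$. Summing over $k$ and using $2se^{-2ts}\le1/t$, we obtain

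$$
n\epsilon_\nu^2+m\epsilon_\omega^2=\sum_U2|U|e^{-2t|U|}\,\mathbb E\|\hat A_U\|^2\le\frac1t\,\mathbb E\|A-\mathbb EA\|^2\le\frac{r^2}t .
$$

This proves part 3. ∎

**Lemma 3.** *Let Assumptions 1–3 hold. Fix $Z$ and $c,u\in\mathcal X$, and put $\psi(x)=\frac\lambda2\|x-c\|^2$. The output $\hat x$ of $\mathrm{Solve}(Z,c,\lambda,T)$ satisfies*

$$
\mathbb E\big[F_Z(\hat x)+\psi(\hat x)\big]\le F_Z(u)+\psi(u)+\frac{2G^2}{\lambda T}.
$$

*Proof.* Let $w_t=t(t+1)/2$ and $H_t(x)=\sum_{s<t}s\langle v_s,x\rangle+w_t\psi(x)$. The function $H_t$ is $\lambda w_t$-strongly convex, and $x_t$ minimizes it over $\mathcal X$. Since $\|v_t\|\le G$, every $x\in\mathcal X$ satisfies

$$
H_t(x)+t\langle v_t,x\rangle\ge H_t(x_t)+t\langle v_t,x_t\rangle-\frac{t^2G^2}{2\lambda w_t}\ge H_t(x_t)+t\langle v_t,x_t\rangle-\frac{G^2}\lambda .
$$

For $t<T$ take $x=x_{t+1}$, where the left side equals $H_{t+1}(x_{t+1})-(t+1)\psi(x_{t+1})$. For $t=T$ take $x=u$. Summing, and using $H_1(x_1)=\psi(x_1)$, gives

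$$
\sum_{t=1}^Tt\big(\langle v_t,x_t-u\rangle+\psi(x_t)-\psi(u)\big)\le\frac{TG^2}\lambda .
$$

The conditional mean of $v_t$ given the past is a subgradient of $F_Z$ at $x_t$. Take expectations, divide by $w_T$, and apply Jensen's inequality. ∎

## Appendix B. Proof for Section 2

*Proof of Theorem 1.* Abbreviate $A=A(S)$ and split

$$
F_{S_\rho}(A)-F_S(A)=\big[f_{S_\rho}(g_S(A))-f_S(g_S(A))\big]+\big[f_{S_\rho}(g_{S_\rho}(A))-f_{S_\rho}(g_S(A))\big].\tag{7}
$$

**The outer term.** Exchanging $\nu_i$ and $\nu_i'$ preserves the joint law and leaves the function $g_S$ unchanged. The first bracket in (7) therefore has expectation

$$
\frac\rho n\sum_{i=1}^n\mathbb E\big[f_{\nu_i}(g_S(A(S^{i,\nu})))-f_{\nu_i}(g_S(A))\big]\le\rho\,G\epsilon_\nu .\tag{8}
$$

**The inner term.** Let $I_j$ indicate that $\omega_j$ is replaced in $S_\rho$. Put $h_j=g_{\omega_j'}-g_{\omega_j}$, which is $2L_g$-Lipschitz. The second bracket in (7) is at most $\frac{L_f}m\|\sum_jI_jh_j(A)\|$.

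Write $A^j=A(S^{j,\omega})$, and write $A^{jk}$ for the output when both $\omega_j$ and $\omega_k$ are replaced. Let $e_j=(\mathbb E\|A-A^j\|^2)^{1/2}$, so that $\sum_je_j\le m\epsilon_\omega$. Define

$$
\xi_j=\tfrac12\big(h_j(A)+h_j(A^j)\big).
$$

Then $\|h_j(A)-\xi_j\|\le L_g\|A-A^j\|$, and so

$$
\mathbb E\Big\|\sum_jI_j\big(h_j(A)-\xi_j\big)\Big\|\le\rho L_gm\epsilon_\omega.\tag{9}
$$

Let $\pi_j$ act on functions of $(S,S')$ by exchanging $\omega_j$ and $\omega_j'$. These operations are commuting, measure-preserving involutions, and $\pi_j\xi_j=-\xi_j$. For $j\ne k$ it follows that

$$
\mathbb E\langle\pi_k\xi_j,\xi_k\rangle=\mathbb E\langle\xi_j,\pi_j\xi_k\rangle=-\mathbb E\langle\xi_j,\xi_k\rangle,\qquad
\mathbb E\langle\pi_k\xi_j,\pi_j\xi_k\rangle=\mathbb E\langle\xi_j,\xi_k\rangle .
$$

Moreover $\|\xi_j-\pi_k\xi_j\|\le L_g(\|A-A^k\|+\|A^j-A^{jk}\|)$, whose $L^2$ norm is at most $2L_ge_k$. By the Cauchy–Schwarz inequality,

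$$
\mathbb E\langle\xi_j,\xi_k\rangle=\tfrac14\,\mathbb E\langle\xi_j-\pi_k\xi_j,\ \xi_k-\pi_j\xi_k\rangle\le L_g^2e_je_k .
$$

For the diagonal terms, $\|\xi_j\|\le\|h_j(u)\|+L_g\|A-u\|+L_g\|A^j-u\|$. Its $L^2$ norm is at most $\sqrt2\,\sigma(u)+2L_gr\le2B/L_f$. The $I_j$ are independent of one another and of $(S,S')$, so

$$
\mathbb E\Big\|\sum_jI_j\xi_j\Big\|^2\le\rho m\,(2B/L_f)^2+\rho^2L_g^2m^2\epsilon_\omega^2 .\tag{10}
$$

By (9) and (10), the second bracket in (7) has expectation at most $2\rho G\epsilon_\omega+2B\sqrt{\rho/m}$. Adding (8) proves (3).

For $\rho=1$ the resampled data are independent of $A(S)$. Lemma 1 then gives $\mathbb E F(A)\le\mathbb E F_{S'}(A)+B/\sqrt m$, and (4) follows. ∎

## Appendix C. Proof for the Convex Setting

Replacing a randomized algorithm by its mean over its internal randomness leaves $\bar A$ unchanged. By convexity, it increases neither $\mathbb E\|A(Z)-u\|^2$ nor $\mathbb E F_Z(A(Z))$. In Proposition 1 and Theorem 3 we may therefore take $A$ to be deterministic.

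### C.1 Stability

*Proof of Proposition 1.* Condition on $S$, and put $r_S^2=\mathbb E[\|A(Z)-u\|^2\mid S]$. Let $O_j$ indicate that the inner index $j$ is never drawn in forming $Z$. For $j\ne k$,

$$
q:=\mathbb E O_j=(1-1/m)^m\ge\tfrac14,\qquad q_2:=\mathbb E[O_jO_k]=(1-2/m)^m\in[0,q^2].
$$

The covariance matrix of $(O_j)$ is $(q-q_2)\mathrm{Id}+(q_2-q^2)\mathbf 1\mathbf 1^\top\preceq q\,\mathrm{Id}$. By Cauchy–Schwarz, every scalar random variable $Y$ thus satisfies $\sum_j\operatorname{Cov}(Y,O_j)^2\le q\operatorname{Var}(Y)$.

Let $\bar A_{-j}(S)=\mathbb E[A(Z)\mid S,O_j=1]$. Then $\bar A_{-j}(S)-\bar A(S)=\operatorname{Cov}(A(Z),O_j\mid S)/q$. Applying the scalar inequality to each coordinate of $A(Z)$ gives

$$
\sum_j\|\bar A(S)-\bar A_{-j}(S)\|^2\le r_S^2/q\le4r_S^2 .
$$

The vector $\bar A_{-j}(S)$ does not depend on $\omega_j$. Given the other entries of $S$, the vectors $\bar A(S)$ and $\bar A(S^{j,\omega})$ are independent and identically distributed. Hence

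$$
\mathbb E\|\bar A(S)-\bar A(S^{j,\omega})\|^2\le2\,\mathbb E\|\bar A(S)-\bar A_{-j}(S)\|^2 .
$$

Summing over $j$ gives $m\epsilon_\omega^2\le8r^2$. The same argument for the outer indices gives $n\epsilon_\nu^2\le8r^2$. ∎

### C.2 Optimization

*Proof of Theorem 2.* Let $B=L_f\sigma(u)+Gr$ and $\theta=\theta(u,r)$, so that $\theta=Gr/\sqrt n+B/\sqrt m$. With $A_t$ from Lemma 2, define

$$
\Phi(t)=\mathbb E\,F_S(A_t(S)).
$$

Every $F_S$ is $G$-Lipschitz, so $\Phi(t)\to\Phi(0)=\mathbb E F_S(A(S))$ as $t\to0$.

Fix $t>0$ and put $\rho=1-e^{-t}\le t$. The sample $S_\rho$ has the law of $S$, and $F_{S_\rho}$ is convex. Lemma 2(2) and Jensen's inequality, conditionally on $S_\rho$, give

$$
\Phi(2t)=\mathbb E\,F_{S_\rho}\big(\mathbb E[A_t(S)\mid S_\rho]\big)\le\mathbb E\,F_{S_\rho}(A_t(S)).
$$

Apply (3) to $A_t$, with the stability bounds of Lemma 2(3). Since $Gr\le B$,

$$
\Phi(2t)-\Phi(t)\le tG\Big(\frac r{\sqrt{tn}}+\frac{2r}{\sqrt{tm}}\Big)+2B\sqrt{\frac tm}\le4\sqrt t\,\theta .
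$$

Summing over $t=2^{-k}$ for $k\ge1$ yields

$$
\Phi(1)-\Phi(0)\le4\theta\sum_{k\ge1}2^{-k/2}\le10\,\theta .
$$

Finally, $\mathbb E A_1(S)=\mathbb E A(S)$ and $F$ is convex. Applying (4) to $A_1$ gives

$$
F(\mathbb E A(S))\le\mathbb E F(A_1(S))\le\Phi(1)+\frac{Gr}{\sqrt n}+\frac{2Gr+3B}{\sqrt m}\le\Phi(1)+5\theta .
$$

The last two displays prove (5). ∎

### C.3 Excess Generalization

*Proof of Theorem 3.* Write $\theta=\theta(u,r)$. Given $S$, the bootstrap sample $Z$ is an independent sample from the two empirical distributions. They define an instance of (1) that satisfies Assumptions 1 and 2 and has true risk $F_S$.

Let $\theta_S$ be the quantity (2) for this instance. It is formed with $r_S$ from Appendix C.1 and with

$$
\sigma_S(u)^2=\frac1m\sum_j\|g_{\omega_j}(u)-g_S(u)\|^2 .
$$

We have $\mathbb E r_S\le r$ and $\mathbb E\sigma_S(u)\le\sigma(u)$, so $\mathbb E\theta_S\le\theta$. Theorem 2, applied conditionally on $S$, gives

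$$
\mathbb E F_S(\bar A(S))\le\mathbb E F_Z(A(Z))+15\theta .
$$

By Jensen's inequality, $\mathbb E\|\bar A(S)-u\|^2\le r^2$. Proposition 1 and (4) then give

$$
\mathbb E F(\bar A(S))\le\mathbb E F_S(\bar A(S))+9\theta .
$$

Lemma 1, used for the empirical instance and then for the original one, gives $\mathbb E F_Z(u)\le F(u)+2\theta$. Adding the three inequalities proves (6). For the second claim, take $u=x_*$ and use $r\le D$. ∎

*Proof of Theorem 4.* Note that $b\ge2$ and $b\ge N/(2J)$.

**Number of calls.** If $M_\ell\le b$, then $T_\ell\le2b/M_\ell$, so $R_\ell T_\ell\le2Wb$. Otherwise $R_\ell=T_\ell=1$. The total number of steps is therefore at most

$$
2JWb\le4N^{1+1/(2^J-1)}.
$$

Each step makes one outer call and $b\le N$ inner calls. For $J=\lceil\log_2(1+\log_2N)\rceil$ we have $N^{1/(2^J-1)}\le2$.

**Growth of the regularization.** By construction, $M_{\ell+1}\ge\min(WM_\ell^2,b)$. Induction gives $M_{\ell+1}\ge\min(W^{2^\ell-1},b)$, and hence $M_{J+1}\ge b$. Define $\lambda_{J+1}$ by the same formula as the other $\lambda_\ell$. Then

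$$
\lambda_1=\frac G{D\sqrt b},\qquad\lambda_{\ell+1}=R_\ell\lambda_\ell,\qquad\lambda_{J+1}\ge\frac{G\sqrt b}D .
$$

**A potential.** Let $A^{(\ell)}(Z)=\mathrm{Solve}(Z,c_\ell,\lambda_\ell,T_\ell)$. Put $u_1=x_*$, and let $u_{\ell+1}=\bar A^{(\ell)}(S_\ell)$ be the exact bagged point of phase $\ell$. These points appear only in the analysis. Define

$$
P_\ell=F(u_\ell)+\frac{\lambda_\ell}2\|u_\ell-c_\ell\|^2 .
$$

Condition on the first $\ell-1$ phases. This fixes $u_\ell$ and $c_\ell$ and leaves $S_\ell$ a fresh sample. Apply (6) with $u=u_\ell$, $r\le D$ and both sample sizes equal to $b$. Bounding its first term by Lemma 3, we obtain

$$
\mathbb E F(u_{\ell+1})+\frac{\lambda_\ell}2\,\mathbb E\|A^{(\ell)}(Z)-c_\ell\|^2\le P_\ell+\frac{2G^2}{\lambda_\ell T_\ell}+26\,\frac{2GD+L_f\sigma}{\sqrt b}.\tag{11}
$$

Given $S_\ell$, the point $c_{\ell+1}$ is the average of $R_\ell$ independent copies of $A^{(\ell)}(Z)$, whose mean is $u_{\ell+1}$. Therefore

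$$
\lambda_{\ell+1}\,\mathbb E\|c_{\ell+1}-u_{\ell+1}\|^2=\lambda_\ell\,\mathbb E\|A^{(\ell)}(Z)-u_{\ell+1}\|^2\le\lambda_\ell\,\mathbb E\|A^{(\ell)}(Z)-c_\ell\|^2 .
$$

So the left side of (11) is at least $\mathbb E P_{\ell+1}$. Also $\lambda_\ell T_\ell\ge G\sqrt b/D$. Removing the conditioning gives

$$
\mathbb E P_{\ell+1}\le\mathbb E P_\ell+54\,\frac{GD+L_f\sigma}{\sqrt b}.
$$

At the start, $P_1\le F(x_*)+GD/(2\sqrt b)$. At the end,

$$
F(c_{J+1})\le F(u_{J+1})+G\|c_{J+1}-u_{J+1}\|\le P_{J+1}+\frac{G^2}{2\lambda_{J+1}}\le P_{J+1}+\frac{GD}{2\sqrt b}.
$$

The expected excess risk is thus at most $55J(GD+L_f\sigma)/\sqrt b$. Since $b\ge N/(2J)$ and $55\sqrt2<80$, the theorem follows. ∎

## Appendix D. Proof for the Strongly Convex Setting

*Proof of Theorem 5.* Strong convexity gives $F_Z(A(Z))-F_Z(x_*)\le-\frac\mu2\|A(Z)-x_*\|^2$. By (6) with $u=x_*$, the expected excess risk is at most

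$$
-\frac\mu2r^2+26\,Gr\Big(\frac1{\sqrt n}+\frac1{\sqrt m}\Big)+\frac{26L_f\sigma(x_*)}{\sqrt m}.
$$

Maximize over $r$ and use $(n^{-1/2}+m^{-1/2})^2\le2(1/n+1/m)$. ∎

## Appendix E. Proof for the Lower Bounds

### E.1 Oracle Complexity

We start from the shifted maximum of Nemirovski and Yudin (1983), with $K$ directions hidden at random as in Woodworth and Srebro (2016). The new feature is a lock on each direction. The outer function reveals a direction only when shown $K/4$ keys, and each inner call supplies at most one new key. The locks are nonconvex, but they have no effect on any empirical objective.

*Proof of Theorem 6.*

**Step 1: the instance.** Put

$$
\tau=\frac{K^{-3/2}}{22},\qquad\kappa=\frac\tau{4K},\qquad k=\big\lceil18\kappa^{-2}\log\big(8K^2(Q+1)\big)\big\rceil .
$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $0\le\chi'\le2$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

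For $y\in\mathbb R^{K+1}$, let $\operatorname{smax}(y)=\mathbb E\max_i(y_i+\zeta_i)$, where the $\zeta_i$ are independent with a smooth density supported in $[-\tau,\tau]$. This function is smooth, convex, 1-Lipschitz for the maximum norm, and within $\tau$ of $\max_iy_i$. It also has the following property.

(∗) Its value is unchanged when one coordinate moves between two values that are both at least $2\tau$ below some other coordinate.

Draw independent uniform unit vectors $v_i$ and $a_{ij}$ in $\mathbb R^k$, for $i,j\in[K]$. The $v_i$ are the directions and the $a_{ij}$ are the keys. Let $\mathcal X$ be the unit ball of $(\mathbb R^k)^K$. For $x=(x_1,\dots,x_K)$, write $s_i=\langle v_i,x_i\rangle$, and set

$$
b_1(x)=\tau,\qquad b_i(x)=\tau\,\chi(-s_{i-1}/\tau)\quad(i\ge2).
$$

Let $\omega$ be uniform on $[K]$, and let $e_\omega$ be the corresponding basis vector of $\mathbb R^K$. The inner function is

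$$
g_\omega(x)=\Big(x,\ e_\omega,\ \big(\mathbf 1_{[j=\omega]}\,b_i(x)\,a_{ij}\big)_{i,j\in[K]}\Big).
$$

Write the argument of the outer function as $(x,w,z)$, with $w\in\mathbb R^K$ and $z=(z_{ij})$. Let $\bar w=(1/K,\dots,1/K)$, and define

$$
\alpha_i=\chi\Big(\frac4K\sum_{j=1}^K\chi\big(\langle a_{ij},z_{ij}\rangle/\kappa\big)\Big),\qquad
\tilde s_i=s_i\Big[1-(1-\alpha_i)\big(1-\chi(|s_i|/\kappa)\big)\Big],
$$

$$
\Gamma(w)=K^{-1/2}\Big(\chi\big(8\sqrt K\,\|w-\bar w\|\big)-1\Big),
$$

$$
f(x,w,z)=\operatorname{smax}\big(\Gamma(w),\ \tilde s_1-8\tau,\ \tilde s_2-16\tau,\ \dots,\ \tilde s_K-8K\tau\big).
$$

To handle queries of large norm, precompose each level with a fixed smooth radial map that is 1-Lipschitz, is the identity on the ball of radius 2, and takes values in the ball of radius 3. This changes no composite objective on $\mathcal X$, because $\|g_\omega(x)\|^2\le2+K\tau^2<4$ there. Below, a query point means its image under this map.

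**Step 2: the constants.** Both levels are infinitely differentiable. Each $b_i$ is 2-Lipschitz in the single block $x_{i-1}$, so $L_g\le\sqrt5$. Also $\sigma^2\le1+K\tau^2\le2$.

The function $\Gamma$ is 16-Lipschitz, and $|\partial\tilde s_i/\partial s_i|\le5$. We have $\|\nabla_z\alpha_i\|\le16/(\kappa\sqrt K)$ and $|\partial\tilde s_i/\partial\alpha_i|\le2\kappa$, so $\|\nabla_z\tilde s_i\|\le32$. Hence $L_f\le40$.

**Step 3: convexity.** Let $w$ be any probability vector on $[K]$, and let $g_w=\sum_jw_jg_j$. Then $g_w(x)=(x,w,z)$ with $z_{ij}=w_jb_i(x)a_{ij}$. We claim that, on $\mathcal X$,

$$
f(g_w(x))=\operatorname{smax}\big(\Gamma(w),\ s_1-8\tau,\ \dots,\ s_K-8K\tau\big).\tag{12}
$$

The number $\tilde s_i$ always lies between $0$ and $s_i$. Suppose that $\tilde s_i\ne s_i$. Then $|s_i|<2\kappa\le\tau$ and $\alpha_i<1$. Both versions of coordinate $i$ are therefore at most $\tau-8i\tau$.

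*Case 1: $\|w-\bar w\|\ge1/(4\sqrt K)$.* Then $\Gamma(w)=0$, which exceeds both versions by at least $7\tau$.

*Case 2: $\|w-\bar w\|<1/(4\sqrt K)$.* At most $K/4$ indices have $w_j<1/(2K)$. If $b_i(x)=\tau$, every other index would have $\langle a_{ij},z_{ij}\rangle\ge2\kappa$, forcing $\alpha_i=1$. Thus $b_i(x)<\tau$, which means that $i\ge2$ and $s_{i-1}>-2\tau$. Both versions of coordinate $i-1$ are then at least $6\tau-8i\tau$. They exceed both versions of coordinate $i$ by at least $5\tau$.

In either case, (∗) lets us replace the $\tilde s_i$ by the $s_i$ one at a time, which proves (12). The right side of (12) is convex in $x$, so Assumption 2 holds. Assumption 3 follows from differentiability.

**Step 4: the gap.** The true risk is (12) with $w=\bar w$, where $\Gamma(\bar w)=-K^{-1/2}$. The point with blocks $x_i=-v_i/\sqrt K$ shows that $F(x_*)\le-K^{-1/2}+\tau$. If $|s_K|<\kappa$, then $F(x)\ge-(8K+2)\tau$. Therefore

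$$
|\langle v_K,x_K\rangle|<\kappa\quad\Longrightarrow\quad F(x)-F(x_*)\ge K^{-1/2}-(8K+3)\tau\ge\frac1{2\sqrt K}.\tag{13}
$$

**Step 5: a simulated oracle.** Fix the learner's internal randomness. The simulation maintains a level $\ell$, initially $0$. All $v_i$ and $a_{ij}$ with $i\le\ell$ are *revealed*, and so are some of the keys $a_{\ell+1,j}$. It follows three rules.

- An inner call with index $\omega$ first reveals $a_{\ell+1,\omega}$.
- Every call is answered from the formulas of Step 1, with all unrevealed vectors replaced by zero.
- After an inner call, if at least $K/4$ of the keys $a_{\ell+1,j}$ are revealed, then $\ell$ increases by one.

Each increase takes at least $K/4$ inner calls. Hence $\ell<K$ throughout, and $v_K$ is never revealed.

Call a query point or the final output *lucky* if one of its blocks has inner product of absolute value at least $\kappa$ with the unrevealed vector belonging to that block. At a query that is not lucky, the true and simulated functions agree on a neighborhood, for the following reasons.

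- *Inner calls.* For $i\ge\ell+2$ we have $|s_{i-1}|<\kappa$, so $b_i$ vanishes nearby in both functions. For $i\le\ell+1$, the formula for $g_\omega$ involves only revealed vectors.
- *Outer calls.* For $i\ge\ell+1$, fewer than $K/4$ keys $a_{ij}$ are revealed, and the others contribute zero to the sum defining $\alpha_i$. So $\alpha_i=0$ nearby. Since also $|s_i|<\kappa$, we have $\tilde s_i=0$ nearby in both functions. For $i\le\ell$, the formula for $\tilde s_i$ involves only revealed vectors.

If the simulated run has no lucky point, it therefore coincides with the true run.

In the simulated run, each query and each choice of a vector to reveal is determined by the vectors revealed so far. The unrevealed vectors thus remain independent and uniform given the history. For a uniform unit vector $v\in\mathbb R^k$ and a fixed $y$ with $\|y\|\le3$, the spherical cap bound gives

$$
\Pr\big(|\langle v,y\rangle|\ge\kappa\big)\le2e^{-k\kappa^2/18}.
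$$

There are at most $Q+1$ points and $2K^2$ hidden vectors. By the choice of $k$, the probability of a lucky point is at most $1/2$.

With probability at least $1/2$, the true output therefore satisfies the hypothesis of (13). The expected excess risk over the instance and the learner's randomness is at least $1/(4\sqrt K)$, so some fixed instance attains this bound. ∎

### E.2 Regularized ERM

*Proof of Proposition 2.* Put $r=m^{-1/3}$.

If $\lambda\ge r$, take the deterministic objective $F(x)=-rx/2$ on $[-1,1]$. The regularized minimizer is $r/(2\lambda)\le1/2$, and its excess risk is at least $r/4$.

Now let $\lambda<r$. We modify the overfitting example of Shalev-Shwartz et al. (2010). Let $p=2^m$, let $\omega$ be uniform on $\{0,1\}^p$, and set

$$
g_\omega(x)=\big(x,\ \|\omega\odot x\|,\ e_\omega\big),
$$

where $\odot$ is the entrywise product and $e_\omega$ is a basis vector of $\mathbb R^{2^p}$. Then $L_g,\sigma\le\sqrt2$.

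The vector $w_S=\frac1m\sum_je_{\omega_j}$ determines the sample up to order. If some coordinate vanishes in every $\omega_j$, let $i$ be the first such coordinate and set $\psi(w_S)=re_i\in\mathbb R^p$. Otherwise set $\psi(w_S)=0$. Also set $\psi(\bar w)=0$ for $\bar w=\mathbb Ee_\omega$.

Distinct vectors $w_S$ are at least $1/m$ apart, and $\|w_S-\bar w\|^2\ge1/m-2^{-p}\ge1/m^2$. So $\psi$ is $\sqrt2\,rm$-Lipschitz on these points, and Kirszbraun's theorem extends it to the whole space with the same constant. Define

$$
f(x,y,w)=y+r^2\|x-\psi(w)\| .
$$

Since $r^3m=1$, we have $L_f\le2$. Every empirical objective is convex, and $F\ge F(0)=0$.

With probability $1-(1-2^{-m})^p\ge1/2$, we have $\psi(w_S)=re_i$ for some $i$. The point $re_i$ then minimizes $\frac1m\sum_j\|\omega_j\odot x\|$. Because $\lambda r\le r^2$, it also minimizes $r^2\|x-re_i\|+\frac\lambda2\|x\|^2$. It is therefore the regularized empirical minimizer. Its true risk is at least $r/2$, so the expected excess risk is at least $r/4$. ∎
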